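# On the Concentration of Diffusion Models with Quantized Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion sampler with Lipschitz updates is a Lipschitz function of its Gaussian noise, so its output concentrates in every dimension. We ask what remains of this guarantee when the injected noise is rounded to a grid of spacing $\Delta$, or replaced by random signs. For a sampler with $T$ steps in dimension $p$, the worst-case standard deviation of one output coordinate has exact order $1+(p\Delta^2/T)^{1/4}$. We also determine the worst-case tail at every level, up to constants in the exponent. Dimension-free concentration therefore survives precisely when $T$ is at least of order $p\Delta^2$. The lower bound holds even when the initial state is exactly Gaussian. For sign noise and rectified linear networks of fixed depth with bounded spectral norms, the worst case falls to $1+(p/T^3)^{1/8}$, up to factors $p^{o(1)}$. The critical number of steps is then $p^{1/3}$.

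*Keywords:* concentration of measure, diffusion models, Euler scheme, expander graphs, quantization, transportation inequalities

## 1. Introduction

A diffusion model generates a sample by alternating between two operations: applying a neural network and adding noise. Tam & Dunson (2025) showed that the resulting samples have light tails. Their reduction argument stacks all the noise into one Gaussian vector and views the sample as a Lipschitz function of it. That vector has dimension $p(T+1)$, which is harmless because Gaussian concentration is dimension-free. They also point out that dimension-free Lipschitz concentration fails for general sub-Gaussian variables.

These two observations raise a question. Computers draw noise with finite precision, and numerical schemes often replace Gaussian increments by random signs. A Lipschitz function of $pT$ signs can fluctuate by $(pT)^{1/4}$, so the reduction suggests that more steps make matters worse. The central limit theorem suggests the opposite. How many steps, and how much precision, does a sampler need before it concentrates as a Gaussian one does?

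We answer this question. First, we prove a tail bound for arbitrary Lipschitz updates and noise schedules, in which the dimension enters only through the fourth powers of the noise levels. Second, we show that the bound is attained at every deviation level by a network with one hidden layer. A Gaussian initial state might be expected to hide the grid, but it does not. Third, we show that rectified linear networks with bounded spectral norms need far fewer steps, and we identify the exponent. Proofs are in the Supplementary Material.

### 1.1. Related work

Limitations of generators with Gaussian or log-concave noise are studied by Salmona et al. (2022), Tam & Dunson (2025) and Tam et al. (2026). Sign noise is classical in the weak approximation of diffusions (Kloeden & Platen, 1992). A 1-Lipschitz function of $n$ signs has worst-case standard deviation of order $n^{1/4}$, while convex functions concentrate without dependence on $n$. See Huang & Tikhomirov (2023) for an account.

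Two existing routes apply to samplers with sign noise. The step-by-step bounds of Djellout et al. (2004) and Frikha & Menozzi (2012) inherit the concentration constant of one noise vector, and give $p^{1/4}$ for every $T$. Coordinatewise strong approximation (Komlós et al., 1975) gives $1+(p/T)^{1/2}\log(2T)$. The sharp order $1+(p/T)^{1/4}$ improves on both. We know of no earlier matching lower bound, and no earlier analysis of how the network affects the number of steps needed.

Our first upper bound uses the sequential coupling method of Marton (1996) and Talagrand (1996). Our lower bounds pass an integer matrix through a periodic or localized nonlinearity. A related device, with Hadamard matrices, is used to compute parity in arXiv:2612.41251. The analysis of rectified linear networks adapts to the discrete cube a theorem of Bourdaud & Meyer (1991), by which $u\mapsto|u|$ preserves Sobolev smoothness of order below $3/2$. It also uses the random blocks of Peres (2004).

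## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\|Y\|_2=(E|Y|^2)^{1/2}$. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise.

### 2.1. Diffusion samplers

We index steps in the order they are executed. A sampler in $\mathbb R^p$ is a recursion
$$X_0=\sigma_0\epsilon_0,\qquad X_j=\Phi_j(X_{j-1})+\sigma_j\epsilon_j\quad(j=1,\dots,T).\tag{1}$$
Here $\epsilon_0\sim N_p(0,I)$, $\sigma_j\ge0$, the map $\Phi_j$ is $\mathcal L_j$-Lipschitz with $\mathcal L_j>0$, and all coordinates of $\epsilon_0,\dots,\epsilon_T$ are independent. The denoising sampler of Ho et al. (2020), analysed by Tam & Dunson, has this form.

To compare different numbers of steps, we fix the time horizon. With $h=1/T$ and $\sigma_0\le1$, the Euler sampler with drifts $b_j$ is
$$X_j=X_{j-1}+h\,b_j(X_{j-1})+h^{1/2}\epsilon_j.\tag{2}$$

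**Remark 1.** In the notation of Ho et al., take $\alpha_\tau=1-h$, $\sigma_\tau^2=h$ and the noise predictor
$$(1-\bar\alpha_\tau)^{1/2}\big[T\{1-(1-h)^{1/2}\}x-(1-h)^{1/2}b(x)\big].$$
The denoising update is then (2), and the predictor is 2-Lipschitz when $b$ is 1-Lipschitz. Omitting the noise at the last step, as is customary, affects only constants below.

### 2.2. Quantized noise

**Definition 1 (Resolution).** A real random variable has resolution $\Delta\in[0,2]$ if it is distributed as $q(G)$, where $G\sim N(0,1)$ and
$$0\le q(y)-q(x)\le y-x+\Delta\qquad(x\le y).$$

A standard Gaussian has resolution $0$. Rounding it to the nearest multiple of $\Delta$ gives resolution $\Delta$. Every variable with values in $[-1,1]$, including a uniform random sign, has resolution $2$.

## 3. Concentration of Diffusion Models with Quantized Noise

For the sampler (1), define
$$w_j=\sigma_j\prod_{i>j}\mathcal L_i,\qquad V=\sum_{j=0}^Tw_j^2,\qquad Q=\sum_{j=1}^Tw_j^4 .$$

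**Theorem 1 (Diffusion models with quantized noise).** *Suppose the coordinates of $\epsilon_1,\dots,\epsilon_T$ have resolution $\Delta$. For every 1-Lipschitz $F:\mathbb R^p\to\mathbb R$ and $t>0$,*
$$\Pr\{|F(X_T)-EF(X_T)|\ge t\}\le2\exp\Big\{-c\min\Big(\frac{t^2}{V},\frac{t^4}{p\Delta^2Q}\Big)\Big\}.$$
*In particular, for the Euler sampler with 1-Lipschitz drifts, the probability is at most $2\exp[-c\min\{t^2,Tt^4/(p\Delta^2)\}]$.*

When $\Delta=0$ the second term is absent, and we recover Gaussian concentration with no dependence on $p$. For $\Delta>0$, conditioning on an event biases the noise, and a small bias can only be realized by occasional jumps between grid points. The means of these jumps add coherently and produce $V$. Their fluctuations add in squares and produce $Q$.

Both terms are necessary. Write $X_T^{(1)}$ for the first coordinate of $X_T$.

**Theorem 2 (Sharpness with a Gaussian initial state).** *Consider (2) with $T\ge2$ and $\sigma_0=1$. Let the noise consist either of standard Gaussians rounded to the nearest multiple of $\Delta\in(0,2]$, or of uniform signs, in which case $\Delta=2$. For every $p$ and $t>0$ there is a 1-Lipschitz drift $b$, the same at all steps, such that*
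$$\inf_{m\in\mathbb R}\Pr(|X_T^{(1)}-m|\ge t)\ge c\exp\Big\{-C\min\Big(t^2,\frac{Tt^4}{p\Delta^2}\Big)\Big\}.$$
*The drift is a network with one hidden layer of at most $p$ sine units.*

Taking $t=\max\{1,(p\Delta^2/T)^{1/4}\}$ in Theorem 2, and integrating the bound of Theorem 1, gives the following.

**Corollary 1 (Steps, precision and dimension).** *In the setting of Theorem 2, the supremum over 1-Lipschitz drifts of the standard deviation of $X_T^{(1)}$ is within constant factors of*
$$1+(p\Delta^2/T)^{1/4}.$$

Thus sign noise needs a number of steps proportional to the dimension. Each halving of the grid spacing divides that number by four.

The construction is as follows. Each hidden unit holds a phase, defined modulo $2\pi$. The weights are chosen so that noise on the grid moves every phase by the same amount, although the weight vectors are nearly orthogonal. The Gaussian initial state makes the phases independent and almost uniform. The drift aligns them slightly, after which their common motion is visible in their average.

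**Remark 2.** Equal noise levels are not essential. Let $s$ be a positive Lipschitz function on $[0,1]$. If $X_j$ solves (2), then $s(j/T)X_j$ is a sampler with noise levels $h^{1/2}s(j/T)$ and drifts with bounded Lipschitz constants. The lower bound therefore persists for such schedules, with constants depending on $s$.

## 4. Rectified Linear Networks

Theorem 2 uses an activation that oscillates many times. A rectified linear network can imitate it without increasing the Lipschitz constant, by piecewise linear interpolation. In practice, however, the Lipschitz constant is usually controlled through the product of the spectral norms of the weight matrices. This stronger constraint changes the answer.

Let $\mathcal F(L,K)$ be the set of feed-forward networks $\mathbb R^p\to\mathbb R^p$ with at most $L$ hidden layers, activation $x_+=\max(x,0)$, an affine output layer, and product of spectral norms at most $K$. Widths and biases are unrestricted.

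**Theorem 3 (Rectified linear drifts).** *Consider (2) with uniform sign noise, any $\sigma_0\in[0,1]$ and $b_1,\dots,b_T\in\mathcal F(L,K)$. For every $\rho>0$, unit vector $u$ and $t>0$,*
$$\Pr\{|u^\top(X_T-EX_T)|\ge t\}\le2\exp(-t^2/C_{p,T}^2),$$
*where*
$$C_{p,T}=C_{\rho,L,K}\big\{(\log2p)^{1/2}+p^\rho(p/T^3)^{1/8}\big\}.$$

The unrolled sampler can have $LT$ hidden layers, but $C_{\rho,L,K}$ does not depend on $T$. The exponents cannot be improved.

**Theorem 4 (Sharpness for rectified linear drifts).** *Consider (2) with uniform sign noise, $\sigma_0=0$ and $T\ge4$. There are drifts in $\mathcal F(2,1)$ for which $X_T^{(1)}$ has standard deviation at least $c\{1+(p/T^3)^{1/8}\}$.*

For fixed $L\ge2$ and $K\ge1$, and $T\ge4$, the worst case over the samplers of Theorem 3 is therefore $p^{o(1)}$ if and only if $T\ge p^{1/3-o(1)}$. Common settings lie between the two thresholds. A colour image of side 256, sampled in 1000 steps, has $p/T\approx200$ and $p/T^3\approx2\times10^{-4}$.

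## 5. Discussion

Stacking the noise into one vector gives the right order of concentration when the noise is Gaussian. For quantized noise it does not, because the order in which the noise arrives matters. Once that order is used, additional steps improve concentration at a rate that depends on the network.

These are worst-case results, and they do not assert that trained networks resonate with the grid. Three questions remain open. Theorem 4 uses a deterministic initial state, and we do not know whether a Gaussian one lowers the threshold $p^{1/3}$. We also do not know whether the factors $(\log 2p)^{1/2}$ and $p^\rho$ in Theorem 3 can be removed. Finally, the lower bounds use equally spaced noise values, so noise with incommensurable values may need fewer steps.

# Supplementary Material

## A. Preliminaries on Concentration

Let $\operatorname{sg}(Y)$ be the least $s\ge0$ such that $Ee^{\lambda(Y-EY)}\le e^{\lambda^2s^2/2}$ for all real $\lambda$. It is a seminorm, it dominates the standard deviation, and it is equivalent to the best constant in a sub-Gaussian tail bound. It is at most $1$ for a 1-Lipschitz function of a standard Gaussian vector, and at most $a$ if $|Y|\le a$.

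If $\nu$ has relative entropy $H$ with respect to $\mu$, then for every variable $Y$ and event $\mathcal E$,
$$E_\nu Y-E_\mu Y\le\operatorname{sg}_\mu(Y)(2H)^{1/2},\qquad \nu(\mathcal E)\log\{1/\mu(\mathcal E)\}\le H+\log2.\tag{3}$$
See Boucheron et al. (2013) for these facts. On the line, the monotone coupling minimizes both the mean absolute and the mean squared difference. We also use four published theorems.

**(A1)** (Talagrand, 1996). If the law of $G'$ has relative entropy $H$ with respect to that of $G\sim N(0,1)$, the monotone coupling satisfies $E(G'-G)^2\le2H$.

**(A2)** (Erdős, 1945). If at least $r$ of the numbers $a_i$ have modulus at least $a>0$, a sum $\sum\pm a_i$ with independent uniform signs lies in any given interval of length $a$ with probability at most $C(r+1)^{-1/2}$.

**(A3)** (Marcus et al., 2018). For all $n$ and $k\ge3$ there is an $n\times n$ matrix $A$ of nonnegative integers, with all row and column sums $k$, such that $\bar A=A-(k/n)\mathbf1\mathbf1^\top$ satisfies $\|\bar A\|\le2k^{1/2}$.

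**(A4)** (Kashin, 1977). For every $n$ there is a linear isometry $O:\mathbb R^n\to\mathbb R^{2n}$ with $(2n)^{-1/2}\sum_i|(Ox)_i|\ge c|x|$ for all $x$.

## B. Proofs

### B.1. Proof of Theorem 1

**Lemma 1.** *Let $\mu$ have resolution $\Delta$, and let $\nu$ have relative entropy $H<\infty$ with respect to $\mu$. The difference $\xi$ in their monotone coupling satisfies*
$$E|\xi|\le5H^{1/2},\qquad E\xi^2\le2H+10\Delta H^{1/2}.$$

*Proof.* The function $q_0(x)=\inf_y\{q(y)+|x-y|\}$ is 1-Lipschitz, and $q-\Delta\le q_0\le q$. Hence $\operatorname{sg}[g\{q(G)\}]\le1+\Delta\le3$ for every 1-Lipschitz $g$. The first claim follows from (3) and Kantorovich duality.

Let $G'$ have density $(d\nu/d\mu)\circ q$ with respect to the law of $G$. Its relative entropy is $H$, and $q(G')\sim\nu$. Couple $G$ and $G'$ monotonically, so that $\xi=q(G')-q(G)$. Then
$$\xi^2\le|\xi|(|G'-G|+\Delta)\le\xi^2/2+(G'-G)^2/2+\Delta|\xi|.$$
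Take expectations and use (A1). ∎

*Proof of Theorem 1.* Suppose the event $\{F(X_T)-EF(X_T)\ge t\}$ has probability $e^{-H}>0$. Let $\nu$ be the conditional law of $(\epsilon_0,\dots,\epsilon_T)$ given this event.

Generate an array $\epsilon$ with the original law and an array $\epsilon'\sim\nu$, one scalar entry at a time, in order of steps. At each entry, couple monotonically its original law and its conditional law under $\nu$ given the earlier entries of $\epsilon'$. Let $H_j$ be the sum, over the entries of step $j$, of the expected conditional relative entropies. The chain rule gives $\sum_jH_j=H$.

Put $\xi_j=\epsilon_j'-\epsilon_j$, and let $\mathcal G_{j-1}$ be the joint history before step $j$. By Lemma 1 and the Jensen and Cauchy–Schwarz inequalities, $E|\xi_0|^2\le2H_0$ and, for $j\ge1$,
$$\|E(\xi_j\mid\mathcal G_{j-1})\|_2\le5H_j^{1/2},\qquad E|\xi_j|^2\le2H_j+10\Delta(pH_j)^{1/2}.$$

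Let $X'$ be the sampler driven by $\epsilon'$, and set $d_j=\|X_j'-X_j\|_2\prod_{i>j}\mathcal L_i$. The vector $\Phi_j(X_{j-1}')-\Phi_j(X_{j-1})$ is $\mathcal G_{j-1}$-measurable, so expanding the square gives
$$d_j^2\le d_{j-1}^2+10d_{j-1}w_jH_j^{1/2}+w_j^2\{2H_j+10\Delta(pH_j)^{1/2}\}.$$
Sum over $j$ and apply Cauchy–Schwarz. With $d=\max_jd_j$,
$$d^2\le10d(VH)^{1/2}+2VH+10\Delta(pQH)^{1/2}.$$
Since $t\le EF(X_T')-EF(X_T)\le d$, we get $t^2\le C\{VH+\Delta(pQH)^{1/2}\}$. This is the required lower bound on $H$. Apply the same argument to $-F$.

For (2) with 1-Lipschitz drifts, $\mathcal L_j\le1+h$, so $V\le2e^2$ and $Q\le e^4/T$. ∎

### B.2. A common construction

Let the noise be as in Theorem 2. Each entry $\epsilon$ is symmetric, with $E\epsilon^2\le4$ and $E|\epsilon|\ge1/4$. For rounded Gaussians, the last bound holds because $|\epsilon|\ge2|G|/3$ when $|G|>1$. Put
$$\delta=\Delta h^{1/2}/2\le1,\qquad n=\lfloor(p-1)/2\rfloor,\qquad B=\delta n^{1/2}.$$
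Then $h^{1/2}\epsilon\in\delta\mathbb Z$ and $8B^2\le p\Delta^2/T\le8B^2+8$.

Write the state as $(v,x,y)\in\mathbb R\times\mathbb R^n\times\mathbb R^n$, ignoring a possible spare coordinate. The block $y$ always has zero drift. For an integer $k\ge3$, take $\bar A$ from (A3) and set
$$S_j=n^{-1/2}\mathbf1^\top(y_j-y_0),\qquad\gamma=k/B.$$
Since $A$ has integer entries,
$$\bar A(y_j-y_0)/\delta\in\mathbb Z^n-\gamma S_j\mathbf1.\tag{4}$$
For $s\in[0,1]$, let $\mathcal E_s$ be the event $\max_{j\le T}|\gamma S_j-sj/T|\le1/100$.

**Lemma 2.** *We have $\Pr(\mathcal E_0^c)\le C\gamma^2$. There is $\gamma_0\in(0,1)$ such that $\Pr(\mathcal E_s)\ge\exp(-C/\gamma^2)$ whenever $\gamma\le\gamma_0$ and $s\in[0,1]$.*

*Proof.* Reweight each of the $nT$ noise entries driving $y$ by the density $1+\lambda\operatorname{sign}(\epsilon)$, where
$$\lambda E|\epsilon|=\frac{sh^{1/2}}{\gamma n^{1/2}}=\frac{s\Delta h}{2k}\le\frac16 .$$
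Thus $\lambda\le2/3$. Under the new law, $\gamma S_j$ has mean $sj/T$, and the second moments of the entries are unchanged. By Kolmogorov's maximal inequality, $\mathcal E_s^c$ has probability at most $C\gamma^2$ under this law. The case $s=0$ is the first claim.

For small $\gamma$, the new law gives $\mathcal E_s$ probability at least $1/2$. Its relative entropy is at most $nT\lambda^2\le16/\gamma^2$. Now use the second inequality in (3). ∎

### B.3. Proof of Theorem 2

*The drift.* Let $r=\lceil k^{1/2}\rceil$, $\eta=1/100$ and $a=B/(20r)$. Define the phase vector $\alpha=2\pi(rx+\bar Ay)/\delta$ and the drift
$$b^v=\frac an\sum_{\ell=1}^n\cos\alpha_\ell,\qquad b^x_\ell=-\frac{\eta\delta}{2\pi r}\sin\alpha_\ell,\qquad b^y=0.$$
This network has $2n$ sine units. The map $(x,y)\mapsto\alpha$ has norm at most $2\pi\sqrt5\,r/\delta$. Hence $b$ has Lipschitz constant at most $2\pi\sqrt5/20+\eta\sqrt5<1$.

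*The phases.* Put $\varphi_j=2\pi\gamma S_j$. The noise in $x$ changes $\alpha$ by multiples of $2\pi$. By (4), the $\ell$th phase at step $j$ therefore equals $\beta_j-\varphi_j$ modulo $2\pi$, where $\beta_0$ is its initial value and
$$\beta_j=\beta_{j-1}-\eta h\sin(\beta_{j-1}-\varphi_{j-1}).$$
We have $|\beta_j-\beta_0|\le\eta$. So $\beta_j-\beta_0$ is within $\eta^2$ of $-\eta h\sum_{i<j}\sin(\beta_0-\varphi_i)$. By Taylor's formula, $\cos(\beta_j-\varphi_j)$ is within $3\eta^2/2$ of
$$\cos(\beta_0-\varphi_j)+\eta h\sum_{0\le i<j}\sin(\beta_0-\varphi_j)\sin(\beta_0-\varphi_i).$$

Condition on the whole path $y=(y_0,\dots,y_T)$. The initial phases are then independent Gaussians with standard deviation $2\pi r/\delta\ge4\pi$. The conditional means of $e^{\mathrm i\beta_0}$ and $e^{2\mathrm i\beta_0}$ thus have modulus at most $e^{-8\pi^2}$. It follows that
$$\Big|E\{\cos(\beta_j-\varphi_j)\mid y\}-\frac{\eta h}2\sum_{0\le i<j}\cos(\varphi_j-\varphi_i)\Big|\le2\eta^2.$$
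Sum over $j=0,\dots,T-1$. With $Z=h\sum_{j=0}^{T-1}e^{\mathrm i\varphi_j}$, we obtain
$$\big|E(v_T\mid y)-a\eta(|Z|^2-h)/4\big|\le2a\eta^2.\tag{5}$$
The $n$ phase processes are conditionally independent, so $\operatorname{var}(v_T\mid y)\le1+4+a^2/n\le6$.

*Two separated events.* On $\mathcal E_0$ we have $|Z|\ge0.9$. On $\mathcal E_1$ we have $|Z|\le0.1$, because the $T$th roots of unity sum to zero. By (5), every conditional mean on $\mathcal E_0$ exceeds every conditional mean on $\mathcal E_1$ by at least $a(\eta/5-4\eta^2)\ge a/1000$.

By Chebyshev's inequality, $v_T$ is within $4$ of its conditional mean with conditional probability at least $1/2$. If $t\ge1$ and $a\ge10^4t$, then $a/1000-8\ge2t$. If also $\gamma\le\gamma_0$, Lemma 2 yields
$$\inf_m\Pr(|v_T-m|\ge t)\ge\tfrac12\exp(-CB^2/k^2).\tag{6}$$

*Choice of $k$.* Fix $c_1=\min\{\gamma_0,1/(4\times10^5)\}$. Suppose first that $B\ge4/c_1^2$ and $B^{1/2}\le t\le c_1B/2$. Take $k=\lfloor(c_1B/t)^2\rfloor\ge4$. Then $\gamma\le c_1^2\le\gamma_0$ and $a\ge B/(40k^{1/2})\ge10^4t$. Also $B^2/k^2\le Ct^4/B^2$ and $t^4/B^2\le t^2$, so (6) proves the claim.

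If $B\ge4/c_1^2$ and $t<B^{1/2}$, use the drift constructed for $t=B^{1/2}$. It gives a constant lower bound.

In the remaining cases, $B<4/c_1^2$ or $t>c_1B/2$. Then $p\Delta^2/T\le C(1+t^2)$, and hence $t^2\le1+C\min\{t^2,Tt^4/(p\Delta^2)\}$. Take $b=0$. The Gaussian initial state alone gives probability at least $\Pr(|G|\ge t)\ge ce^{-t^2}$. ∎

### B.4. Proof of Theorem 4

Here $\delta=h^{1/2}$, $y_0=0$ and $B=(n/T)^{1/2}$. Take $k=\lfloor\gamma_1B\rfloor$, with a small constant $\gamma_1\le\gamma_0$ chosen below. If $k<3$, then $p/T$ is bounded and zero drift suffices. Assume $k\ge3$, and note that $k^2T\le n$.

*The drift.* Let
$$\psi(s)=(1/4-|s|)_+=(s+1/4)_+-2s_++(s-1/4)_+,$$
acting coordinatewise. With $O$ from (A4), put
$$f(y)=\frac{\delta}{20k^{1/2}}\,(2n)^{-1/2}\sum_i\big|\{O\psi(\bar Ay/\delta)\}_i\big|.$$
Since $|s|=s_++(-s)_+$, this is a network with two hidden layers. Its matrices have norms at most $2(3k)^{1/2}/\delta$, $\sqrt{12}$ and $\sqrt2\,\delta/(20k^{1/2})$, whose product is below $1$.

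Let $\mathcal T$ be the set of even $j\in[T/2,T)$. Give $v$ the drift $f(y_j)$ at step $j+1$ for $j\in\mathcal T$, and set all other drifts to zero. Then $\operatorname{var}(v_T)=1+\operatorname{var}(Y)$, where $Y=h\sum_{j\in\mathcal T}f(y_j)\ge0$.

By (4), $Y=0$ on $\mathcal E_{2/3}$. Since $\gamma\ge\gamma_1/2$, Lemma 2 bounds the probability of this event below by a constant. As $\operatorname{var}(Y)\ge\Pr(Y=0)(EY)^2$, it remains to bound $EY$ from below.

*Counting zeros.* Fix $j\in\mathcal T$. Put $U=Ay_j/\delta\in\mathbb Z^n$, and let $N$ count the zero coordinates of $U$. Each row of $A$ has sum $k$ and squared norm at most $4k+k^2/n\le5k$. It therefore has at least $k/5$ nonzero entries.

Since $j$ is even, $U_\ell$ is a sum of two independent copies of a symmetric integer variable $U'$ with variance at most $5kT$. By Chebyshev and Cauchy–Schwarz,
$$\Pr(U_\ell=0)=\sum_i\Pr(U'=i)^2\ge c(kT)^{-1/2}.$$
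Thus $EN\ge cn(kT)^{-1/2}\ge ck$.

Each column of $A$ meets at most $k$ rows. For a given $\ell$, at most $2k$ rows $\ell'$ therefore cover more than half of the support of row $\ell$. For any other $\ell'$, condition on the noise in the support of row $\ell'$ and apply (A2) twice. This gives $\Pr(U_\ell=U_{\ell'}=0)\le C/(kT)$. Hence
$$EN^2\le Cn^2/(kT)+2kEN\le C(EN)^2.$$
By the Paley–Zygmund inequality, $\Pr(N\ge EN/2)\ge c_2$, where $c_2$ does not depend on $\gamma_1$. Choose $\gamma_1$ so that $\Pr(\mathcal E_0^c)\le c_2/2$.

On $\mathcal E_0$, every $\ell$ with $U_\ell=0$ has $\psi(U_\ell-\gamma S_j)\ge1/5$. By (A4), $f(y_j)\ge c\delta(N/k)^{1/2}$ there. Since $|\mathcal T|\ge cT$,
$$EY\ge c\,\delta(n/k)^{1/2}(kT)^{-1/4}\ge c(B/T)^{1/4}\ge c(p/T^3)^{1/8}.\qquad∎$$

## C. Smoothness Argument for Rectified Linear Networks and Proof

The argument has three parts. We show that every layer of the sampler has almost $3/2$ derivatives as a function of the signs. We use this to bound the effect of biasing the signs. We then reveal the signs one at a time, always choosing one with little effect on the conditional mean. Notation introduced here is local to this section.

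### C.1. Second differences on the cube

Let $z$ be uniform on $\{-1,1\}^m$ and let $0<\theta\le1/4$. Independently place each index in a set $I$ with probability $\theta$, in a set $J$ with probability $\theta$, and otherwise in neither. Write $z^I$ for $z$ with the signs in $I$ reversed. For a real function $f$ on the cube, put $Y_I=f(z^I)-f(z)$ and
$$e_\theta(f)=\|f(z^{I\cup J})-f(z^I)-f(z^J)+f(z)\|_2,\qquad q_\theta(f)=\|R\{f(z),Y_I,Y_J\}\|_2,$$
where $R(a,x,y)=|xy|/(a^2+x^2+y^2)^{1/2}$ and $R(0,0,0)=0$. The function $R$ is Lipschitz and at most $|x|$. Therefore
$$|q_\theta(f)-q_\theta(g)|\le C\|f-g\|_2,\qquad q_\theta(f)\le2\operatorname{sd}(f),\tag{7}$$
where $\operatorname{sd}(f)=\|f-Ef\|_2$.

The expression $(a+x+y)_+-(a+x)_+-(a+y)_++a_+$ has modulus at most $\min(|x|,|y|)$, and it vanishes if $|a|\ge|x|+|y|$. Its modulus is thus at most $3R(a,x,y)$, and
$$e_\theta(f_+)\le e_\theta(f)+3q_\theta(f).\tag{8}$$

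In terms of the Walsh coefficients $\hat f(S)$,
$$e_\theta(f)^2=4\sum_Sg_\theta(|S|)\hat f(S)^2,\qquad g_\theta(l)=1-2(1-2\theta)^l+(1-4\theta)^l.$$
Here $g_\theta(|S|)$ is four times the probability that $|S\cap I|$ and $|S\cap J|$ are both odd. It vanishes for $l\le1$ and is nondecreasing in $l$. For $l\ge2$ it is at least $4l(l-1)\theta^2(1-2\theta)^{l-2}$. Consequently
$$e_\theta(f)^2\ge c\sum_{|S|\ge2}\min(1,\theta|S|)^2\hat f(S)^2.\tag{9}$$

**Lemma 3.** *If $f$ is affine and $M\ge4$ is an integer, then $q_{1/M}(f)\le CM^{-3/4}q_{1/4}(f)$.*

*Proof.* Write $f=a_0+a^\top z$ and $\Sigma=\sum_{i\ne j}a_i^2a_j^2$, with $i,j\ge1$. We may assume $a\ne0$. We compare both sides with $\Psi=\Sigma/(a_0^2+|a|^2)$.

First take $\theta=1/4$, and let $a_I$ be the restriction of $a$ to $I$. The variable $|a_I|^2|a_J|^2$ is at most $\Sigma$ and has mean $\Sigma/16$. By Khintchine's inequality, $E|Y_IY_J|\ge cE(|a_I||a_J|)\ge c\Sigma^{1/2}$. Also $E(f^2+Y_I^2+Y_J^2)=a_0^2+3|a|^2$. Cauchy–Schwarz gives $q_{1/4}(f)^2\ge c\Psi$.

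For $\theta=1/M$, assign the indices independently and uniformly to $M$ blocks, and let $I,J$ be two distinct blocks chosen at random. Let $w_l$ be the sum of $a_iz_i$ over block $l$. Multiplying each block of $z$ by an independent sign preserves its law and turns $f(z)$ into $U=a_0+\sum_l\pm w_l$. Condition on the $w_l$ and order them so that $|w_1|\ge\dots\ge|w_M|$. With $\phi_i(x)=w_i^2/(x^2+w_i^2)$, and omitting zero terms,
$$q_{1/M}(f)^2\le CM^{-2}E\sum_{i<j}w_j^2\phi_i(U).$$

Summing (A2) over intervals of length $|w_i|$ gives $E\{\phi_i(U)\mid w\}\le Ci^{-1/2}$. If $a_0\ne0$, there is a second bound. Split $U-a_0$ into its sums over odd and even $l$. When $|U|<|a_0|/2$, one of these exceeds $|a_0|/4$ in modulus. Apply Chebyshev's inequality to that sum, and (A2) to the other, which contains at least $\lfloor i/2\rfloor$ of the first $i$ terms. This gives
$$E\{\phi_i(U)\mid w\}\le4w_i^2/a_0^2+Ci^{-1/2}|w|^2/a_0^2.$$
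Together, the two bounds yield
$$q_{1/M}(f)^2\le CM^{-3/2}E\Big\{\min(1,|w|^2/a_0^2)\sum_{j\ge2}w_j^2\Big\},$$
where the minimum is $1$ if $a_0=0$.

Now $|w|^2\sum_{j\ge2}w_j^2\le\sum_{i\ne j}w_i^2w_j^2$, whose mean is at most $\Sigma$. Also, $\sum_{j\ge2}w_j^2$ is at most the sum of $w_l^2$ over all blocks except the one containing a fixed largest $|a_i|$. Its mean is therefore at most $|a|^2-\max_{i\ge1}a_i^2\le\Sigma/|a|^2$. Hence $q_{1/M}(f)^2\le CM^{-3/2}\Psi$. ∎

**Lemma 4.** *There is an absolute constant $C_0$ such that, for every $f$, $\theta\le1/4$ and integer $M\ge1$,*
$$q_{\theta/M}(f)\le C_0M^{-3/4}q_\theta(f)+C_0e_\theta(f).$$

*Proof.* Leave each coordinate free with probability $4\theta$, and fix the others at random signs. Let $\tilde f$ be the restricted function and $g$ its affine part. By (9), $\|\tilde f-g\|_2\le Ce_{1/4}(\tilde f)$. Apply Lemma 3 to $g$ and use (7) twice:
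$$q_{1/(4M)}(\tilde f)\le CM^{-3/4}q_{1/4}(\tilde f)+Ce_{1/4}(\tilde f).$$
The root mean squares of these three quantities over the restriction are $q_{\theta/M}(f)$, $q_\theta(f)$ and $e_\theta(f)$. Apply Minkowski's inequality. ∎

For vector-valued $f$, define $e_\theta$, $q_\theta$ and $\operatorname{sd}$ by summing squares over coordinates. Inequalities (7)–(9) and Lemma 4 remain valid, and $e_\theta(Wf+b)\le\|W\|e_\theta(f)$.

Fix $\rho\in(0,1/4)$ and put $s=3/4-\rho$. From now on, constants may depend on $\rho$, $L$ and $K$. Choose an integer $M\ge2$ with $C_0M^{-\rho}\le1/2$. Set $\theta_i=M^{-i}/4$ and define the seminorm
$$[f]=\sup_{i\ge0}\theta_i^{-s}e_{\theta_i}(f).$$
Lemma 4 gives
$$\theta_{i+1}^{-s}q_{\theta_{i+1}}(f)\le\tfrac12\theta_i^{-s}q_{\theta_i}(f)+C_0M^s[f].$$
Iterating, and using (7) and (8), we obtain
$$[f_+]\le C\{[f]+\operatorname{sd}(f)\}.\tag{10}$$

### C.2. Smoothness and bias of the sampler

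By homogeneity, assume that the hidden weight matrices have norm at most $1$ and the output matrices have norm at most $K$.

A *restriction* of the sampler fixes $X_0$ and all but $m$ of the $pT$ signs. The remaining signs are written as $\pm z_1,\dots,\pm z_m$, with any fixed choice of orientation. Let $m_j$ of them belong to step $j$. An *internal vector* is the input or output of an activation layer in the evaluation of some $b_j(X_{j-1})$, viewed as a function of $z$. Let $N_rf(z)$ be the mean of $f$ after each sign is independently resampled with probability $r$.

**Lemma 5.** *For every restriction, every internal vector $f$ and $0<r\le1/4$,*
$$\|N_rf-f\|_2\le C(hm)^{1/2}r^s.$$

*Proof.* For two independent runs of the restricted sampler,
$$E|X_j-X_j'|^2\le(1+Kh)^2E|X_{j-1}-X_{j-1}'|^2+2hm_j.$$
Each internal vector is a 1-Lipschitz function of a state, so $\operatorname{sd}(f)\le C(hm)^{1/2}$.

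Apply (10) at most $L$ times. The internal vectors at step $j$, and $b_j(X_{j-1})$ itself, then have seminorm at most $C\{[X_{j-1}]+(hm)^{1/2}\}$. The noise is affine in $z$ and has seminorm zero. Hence
$$[X_j]\le(1+Ch)[X_{j-1}]+Ch(hm)^{1/2},\qquad[X_0]=0.$$
Since $hT=1$, all these seminorms are at most $C(hm)^{1/2}$.

Choose $i$ with $r\le\theta_i<Mr$. The operator $N_r$ multiplies $\hat f(S)$ by $(1-r)^{|S|}$. By (9),
$$\|N_rf-f\|_2\le r\operatorname{sd}(f)+Ce_{\theta_i}(f)\le C(hm)^{1/2}r^s.\qquad∎$$

**Lemma 6.** *Fix a restriction and $0<\zeta\le1/16$. Let $z^+$ and $z^-$ have independent sign coordinates with means $\zeta$ and $-\zeta$. Then*
$$|EX_T(z^+)-EX_T(z^-)|\le C\{\zeta m^{1/2}+(hm)^{1/2}\zeta^s\}.$$

*Proof.* Couple the coordinates independently, with $z_i^-\le z_i^+$. Define
$$P_+f(z^-)=E\{f(z^+)\mid z^-\},\qquad P_-f(z^+)=E\{f(z^-)\mid z^+\},$$
and the seminorm
$$D(f)=\max\{\|(P_+f-f)(z^-)\|_2,\ \|(P_-f-f)(z^+)\|_2\}.$$
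It suffices to bound $D(X_T)$. We have $D(Wf+b)\le\|W\|D(f)$ and $D(\epsilon_j)\le4\zeta m_j^{1/2}$.

Let $\Pi=P_-P_+$. This operator averages over a copy $\tilde z^+$ of $z^+$ that is conditionally independent given $z^-$. The pair $(z_i^+,\tilde z_i^+)$ is exchangeable, has marginal means $\zeta$, and disagrees with probability $2\zeta(1-\zeta)/(1+\zeta)$.

The same law arises as follows. With probability $\zeta$, freeze both signs at $1$. Otherwise draw a uniform sign and resample it with probability $r=4\zeta/(1+\zeta)\le1/4$. Freezing gives a further restriction. Conditioning on the frozen set and applying Jensen's inequality and Lemma 5, we get
$$\|(\Pi f-f)(z^+)\|_2\le\kappa,\qquad\kappa=C(hm)^{1/2}\zeta^s,$$
for every internal vector $f$. The same holds with the roles of $z^+$ and $z^-$ exchanged.

Let $f$ be the input of an activation layer. By convexity, coordinatewise,
$$(\Pi f)_+\le P_-\{(P_+f)_+\}\le\Pi(f_+).$$
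Therefore, again coordinatewise,
$$|P_-(f_+)-f_+|\le P_-|f-P_+f|+|\Pi f-f|+|\Pi(f_+)-f_+|.$$
Conditional expectation is an $L^2$ contraction. This inequality and its mirror image thus give $D(f_+)\le D(f)+2\kappa$. Consequently
$$D(X_j)\le(1+Kh)D(X_{j-1})+2KLh\kappa+4\zeta(hm_j)^{1/2}.$$
Since $D(X_0)=0$ and $\sum_j(hm_j)^{1/2}\le m^{1/2}$, the claim follows. ∎

### C.3. Proof of Theorem 3

If $T>p$, Theorem 1 already gives a bounded sub-Gaussian constant. Assume $T\le p$ and put
$$n=pT\le p^2,\qquad\Lambda=h^{1/2}n^{1/8+\rho/2}\le p^\rho(p/T^3)^{1/8}.$$
Fix $X_0$. Let $\omega$ be the largest value of $\operatorname{sg}(F)$ over the finitely many restrictions $F$ of $u^\top X_T$.

Take a restriction with $m\ge1$ free signs, oriented so that every $\hat F(\{i\})\ge0$. Let $\zeta=\eta m^{-1/2}$, where $\eta=\{\log(en)\}^{-1/2}/16$. Then
$$EF(z^+)-EF(z^-)=2\sum_{|S|\text{ odd}}\zeta^{|S|}\hat F(S).$$
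By Cauchy–Schwarz, $\sum_{|S|=l}|\hat F(S)|\le m^{l/2}\omega$ for $l\ge1$. The terms with $|S|\ge3$ therefore contribute at most $4\eta^3\omega$ in modulus. Lemma 6 gives
$$2\zeta\sum_i\hat F(\{i\})\le C(\eta+\Lambda)+4\eta^3\omega.$$
Dividing by $2\zeta m$, we find an index $i$ with
$$|\hat F(\{i\})|\le\Gamma m^{-1/2},\qquad\Gamma=C+C\Lambda/\eta+2\eta^2\omega.$$

Reveal $z_i$. The conditional mean changes by $\hat F(\{i\})z_i$, and what remains is a restriction with $m-1$ free signs. Induction on $m$, using $\cosh x\le e^{x^2/2}$, gives
$$\operatorname{sg}(F)^2\le\Gamma^2\sum_{l\le m}1/l\le\Gamma^2\log(en).$$
Thus $\omega\le\Gamma\{\log(en)\}^{1/2}$. The coefficient of $\omega$ on the right is at most $1/128$, so
$$\omega\le C\{\log(en)\}^{1/2}+C\Lambda\log(en)\le C\{(\log2p)^{1/2}+p^{2\rho}(p/T^3)^{1/8}\}.$$

This bound is uniform in $X_0$. The conditional mean $E(u^\top X_T\mid X_0)$ is an $e^K$-Lipschitz function of the Gaussian vector $X_0$, so it adds at most $e^K$ to the sub-Gaussian constant. Since $\rho$ can be taken arbitrarily small, the theorem follows. ∎

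## References

Boucheron, S., Lugosi, G. & Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Bourdaud, G. & Meyer, Y. (1991). Fonctions qui opèrent sur les espaces de Sobolev. *J. Funct. Anal.* **97**, 351–360.

*Depth separation and sharp approximation bounds under product distributions* (2027). arXiv:2612.41251.

Djellout, H., Guillin, A. & Wu, L. (2004). Transportation cost-information inequalities and applications to random dynamical systems and diffusions. *Ann. Probab.* **32**, 2702–2732.

Erdős, P. (1945). On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.* **51**, 898–902.

Frikha, N. & Menozzi, S. (2012). Concentration bounds for stochastic approximations. *Electron. Commun. Probab.* **17**.

Ho, J., Jain, A. & Abbeel, P. (2020). Denoising diffusion probabilistic models. *Adv. Neural Inf. Process. Syst.* **33**.

Huang, H. & Tikhomirov, K. (2023). On dimension-dependent concentration for convex Lipschitz functions in product spaces. arXiv:2106.06121.

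Kashin, B. S. (1977). Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.* **41**, 334–351.

Kloeden, P. E. & Platen, E. (1992). *Numerical Solution of Stochastic Differential Equations*. Springer.

Komlós, J., Major, P. & Tusnády, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete* **32**, 111–131.

Marcus, A. W., Spielman, D. A. & Srivastava, N. (2018). Interlacing families IV: bipartite Ramanujan graphs of all sizes. *SIAM J. Comput.* **47**, 2488–2509.

Marton, K. (1996). A measure concentration inequality for contracting Markov chains. *Geom. Funct. Anal.* **6**, 556–571.

Peres, Y. (2004). Noise stability of weighted majority. arXiv:math/0412377.

Salmona, A., De Bortoli, V., Delon, J. & Desolneux, A. (2022). Can push-forward generative models fit multimodal distributions? arXiv:2206.14476.

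Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* **6**, 587–600.

Tam, E. & Dunson, D. B. (2025). On the statistical capacity of deep generative models. arXiv:2501.07763.

Tam, E., Liu, Q., Engelhardt, B. & Bai, R. (2026). Intrinsic gradient barriers in pushforward deep generative models. arXiv:2610.34484.
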